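# DISTRIBUTED LOWER BOUNDS FOR WEIGHTED *b*-MATCHING FROM SORTED ADJACENCY LISTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $b$-Suitor algorithm of Khan et al. obtains half of the maximum weight of a $b$-Matching while using the weights only to order each adjacency list. We study how fast any algorithm with this property can be in the synchronous message-passing (LOCAL) model, allowing randomization and measuring expected weight. Let $\kappa$ bound the ratio of the degree of a vertex to its capacity. For every uniform capacity $b$, we prove that $r$ rounds yield an approximation ratio of at most $O(\kappa^{-1/(r+3)})$. Hence every constant ratio needs $\Omega(\log\kappa)$ rounds. For $b=1$, this exceeds the $O(\log\kappa/\log\log\kappa)$ rounds known to suffice when numerical weights are available. The bound is tight for every constant ratio below $1/2$. Running $b$-Suitor on a sequence of reweighted samples gives ratio $1/2-\epsilon$ in $O(\epsilon^{-3}\log\kappa)$ rounds, for arbitrary graphs and capacities, whereas synchronous $b$-Suitor alone needs $\Omega(\kappa)$ rounds. The loss of $\epsilon$ cannot be avoided at this speed, since ratio exactly $1/2$ needs $\Omega(\sqrt\kappa)$ rounds.

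**Key words.** $b$-matching, ordinal approximation, distributed algorithms, lower bounds

**AMS subject classifications.** 68W15, 68W25, 68Q17, 05C85

## 1. Introduction.

We prove lower bounds on the number of communication rounds needed to approximate a maximum weight $b$-Matching when each vertex knows its adjacency list in order of weight, but not the weights themselves. We also give an algorithm that meets the main bound.

The question comes from the $b$-Suitor algorithm of Khan et al. [13], which extends the Suitor algorithm of Manne and Halappanavar [16]. Vertices propose to their heaviest eligible neighbors, and each vertex $v$ retains its $b(v)$ heaviest offers. The result is the Greedy solution, a half-approximation. Every test in the proposal rule compares two edges with a common endpoint, so the weights could be erased once the adjacency lists are sorted. We call an algorithm that needs only these lists *ordinal*.

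Khan et al. observe high concurrency in $b$-Suitor and suggest it as a basis for distributed-memory algorithms. We ask how much more concurrency an ordinal algorithm can have while keeping a guarantee on the weight.

Let $\kappa$ be an upper bound on the ratio of degree to capacity. We obtain three results. The lower bounds hold for randomized algorithms with unbounded messages, on bipartite graphs with any uniform capacity $b$.

1. An ordinal algorithm with $r$ rounds has approximation ratio at most $192\,\kappa^{-1/(r+3)}$ (Theorem 3.5). Any constant ratio therefore needs $\Omega(\log\kappa)$ rounds as a function of $\kappa$. For fixed $b$, it needs $\Omega(\sqrt{\log n})$ rounds as a function of the number $n$ of vertices.
2. The ratio of exactly $1/2$ that $b$-Suitor guarantees needs $\Omega(\sqrt\kappa)$ rounds as a function of $\kappa$, and $\Omega((n/b)^{1/3})$ rounds as a function of $n$ (Theorem 4.2).
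3. A randomized ordinal algorithm built on $b$-Suitor has expected ratio $1/2-\epsilon$ after $O(\epsilon^{-3}\log\kappa)$ rounds, for all graphs and capacities (Theorem 5.5). A second algorithm shows that the exponent in the first result is asymptotically correct as $r$ grows (Theorem 5.6).

Thus, in terms of $\kappa$, the ordinal round complexity is $\Theta(\log\kappa)$ for every constant ratio below $1/2$, and at least polynomial at $1/2$. Constant ratios above $1/2$ are unattainable for large $\kappa$ by an example of Gamlath et al. [10].

Section 2 defines the model and reviews earlier work. Sections 3 and 4 prove the two lower bounds, section 5 presents the algorithms, and section 6 lists what remains open.

## 2. Background.

Let $G=(V,E)$ be a simple graph with distinct positive edge weights $W$ and positive integer capacities $b(v)$. A $b$-Matching is a set of edges containing at most $b(v)$ edges at each vertex $v$. We write $\delta(v)$ for the degree of $v$ and $\Delta$ for the maximum degree. Throughout, $\kappa\ge2$ and $\delta(v)\le\kappa\, b(v)$ for all $v$.

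In an *ordinal algorithm*, each vertex initially knows a unique identifier, its capacity, its degree, and the parameters $n$ and $\kappa$. Its incident edges are attached to *ports* $1,\dots,\delta(v)$, numbered in decreasing order of weight. In each round, neighbors exchange messages of any length.

After $r$ rounds, each vertex outputs its matched ports, and these outputs must describe a $b$-Matching $M$. The output of a vertex is thus a function of the identifiers, capacities, degrees, port numbers, and random bits within distance $r$. The algorithm has *ratio* $\alpha$ if $\mathbb E\,W(M)$ is at least $\alpha$ times the optimum on every instance.

Our lower bounds also allow shared random bits, and they allow each vertex to know its side of the bipartition. Our algorithms use neither.

A *prefix* is the set of edges whose weight is at least some threshold. For a prefix $U$, let $\nu(U)$ be the largest cardinality of a $b$-Matching contained in $U$. The following reduction is standard; compare [1].

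**Lemma 2.1.** *An ordinal algorithm has ratio $\alpha$ if and only if $\mathbb E|M\cap U|\ge\alpha\,\nu(U)$ for every instance and every prefix $U$.*

*Proof.* Let $U_t$ be the prefix with threshold $t$. Then $W(M)=\int_0^\infty|M\cap U_t|\,dt$, and the optimum is at most $\int_0^\infty\nu(U_t)\,dt$. This proves sufficiency. For necessity, replace $W$ by $\mathbf 1_U+\eta W$, which preserves the order of all edges, and let $\eta\to0$. ∎

**2.1. Ordinal algorithms.** Anshelevich and Sekar [2] and Abramowitz and Anshelevich [1] study centralized ordinal approximation, including the Greedy algorithm for $b$-Matching.

The closest earlier work is by Floréen et al. [9], who also number ports by preference. For $b=1$ and a given bipartition, they show that a truncated proposal algorithm deterministically obtains ratio $1/(2+\epsilon)$ in $O(\Delta/\epsilon)$ rounds. We know of no better earlier bound in terms of the degree. In terms of $n$, running Greedy in the clusters of a low-diameter decomposition [17] gives expected ratio $1/2-\epsilon$ in $O(\epsilon^{-1}\log n)$ rounds.

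Faster algorithms are known for almost stable matching [18], including the constant-round algorithm of Chang and Chatterjee [5]. These bound the total number of blocking pairs, which does not bound the weight.

Floréen et al. also note that deterministic ordinal algorithms cannot beat $1/2$. The instance that Gamlath et al. [10] devised for online matching shows the same for randomized algorithms as the degree grows. We build on that instance in section 4.

**2.2. Algorithms with numerical weights.** For $b=1$, Kuhn, Moscibroda, and Wattenhofer [15] prove that $r$ rounds give ratio at most $O(r\Delta^{-1/(r+1)})$, even without weights. A constant ratio therefore needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, and $\Omega(\sqrt{\log n/\log\log n})$ rounds in terms of $n$. These were the strongest lower bounds known to us for ordinal algorithms as well.

With numerical weights, the bound in $\Delta$ is tight: Bar-Yehuda et al. [4] obtain ratio $1/2-\epsilon$ in $O(\log\Delta/\log\log\Delta)$ rounds for constant $\epsilon$. Numerical weights also allow ratio $1-\epsilon$ in polylogarithmically many rounds [11]. Both of our lower bounds therefore separate the ordinal model from the numerical one. Khoury and Schild [14] prove an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound for *maximal* matching, but their bound does not apply to approximation.

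## 3. A lower bound for every constant ratio.

As in [15], we hide a large matching among edges that lead to a small set of vertices, and we pass to a graph of high girth. The new ingredient is the way it is hidden.

The position of the hidden edges in an adjacency list is a sum $X_1+X_2+\cdots$ of rapidly decreasing random terms, and each round reveals only one more term. Each term costs a constant factor in the degree, whereas each level of the construction in [15] costs a factor of order $r$.

**3.1. The base structure.** Fix $r\ge1$ and a power of two $K\ge2$. Put
$$Q=K^2(16K)^r,\qquad d=(K+2)Q\le(16K)^{r+3}.$$
For $0\le j\le2r$, *layer* $j$ consists of the base vertices $(x,y)$ with
$$x\in\{0,\dots,Q-1\}^{r+1},\qquad y\in\{0,\dots,K-1\}^{r+1+j}.$$
Each layer is $K$ times as large as the preceding one. The *$s$-label* of $(x,y)$ is $(x_1,\dots,x_s;y_1,\dots,y_s)$.

Starting from $N_0=Q$, $A_0=0$, and $B_0=2Q$, define for $s=1,\dots,r+1$
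$$X_s=x_s\bmod N_{s-1},\qquad A_s=A_{s-1}+X_s,\qquad B_s=A_s+X_s+1,$$
and let $N_s$ be the largest power of two not exceeding $\max\{1,X_s/(2K)\}$. These four quantities depend only on $x_1,\dots,x_s$. Each $N_s$ divides $Q$, and for $1\le s\le r$,
$$X_{s+1}\le N_s-1\le\frac{X_s}{2K},\qquad N_s\ge\frac{X_s+1}{4K}.\tag{3.1}$$
It follows that
$$0=A_0\le A_1\le\dots\le A_{r+1}<B_r\le\dots\le B_1\le B_0<d.\tag{3.2}$$

Every base vertex has *slots* $1,\dots,d$, which we classify as follows.

- Slot $i$ is an *up slot of level $s$* if $A_{s-1}<i\le A_s$, for $1\le s\le r+1$.
- It is a *down slot of level $1$* if $i>B_0$.
- It is a *down slot of level $s$* if $B_{s-1}<i\le B_{s-2}$, for $2\le s\le r+1$.

The remaining slots have no level. The first of them, $\theta=A_{r+1}+1$, is the *hidden slot*.

We now pair the slots. Let $i$ be an up slot of level $s$ at a vertex $(x,y)$ outside layer $0$. Let $y'$ be $y$ with its $s$th digit deleted, and put
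$$t=K(i-A_{s-1}-1)+y_s.\tag{3.3}$$

- If $s=1$, the partner is slot $2Q+1+t$ of $(x,y')$.
- If $s\ge2$, the partner is slot $i$ of $(x',y')$, where $x'$ is obtained from $x$ by replacing $x_{s-1}$ with $x_{s-1}-X_{s-1}+t$.

Every slot not paired by these rules is paired with itself.

**Lemma 3.1.** *The partner of an up slot of level $s$ outside layer $0$ is a down slot of level $s$ in the preceding layer, and no down slot is used twice. For a down slot of level $s$ outside layer $2r$, the first $s$ digits of its $x$-string determine whether it is used. If it is used, they also determine the partner's slot number, the deleted digit, and the original value of any replaced digit.*

*Proof.* By (3.3), $0\le t\le KX_s-1$. If $s=1$, then $t<KQ$, so $B_0<2Q+1+t\le d$.

If $s\ge2$, then (3.1) gives $t\le X_{s-1}/2-1<N_{s-2}$. Hence $x'$ is a valid string, and, writing primes for its quantities, $X'_{s-1}=t$. Therefore
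$$B'_{s-1}=A_{s-2}+2t+1<A_{s-1}<i\le A_s<B_{s-2}=B'_{s-2},$$
so the partner is a down slot of level $s$.

Conversely, consider a down slot of level $s$. We can read off $t$ from its slot number if $s=1$, and from $X'_{s-1}$ if $s\ge2$. Division by $K$ in (3.3) gives $y_s$ and $i-A_{s-1}$. For $s=1$, this gives $i$. For $s\ge2$, we already know $i$, so we obtain $A_{s-1}$, then $X_{s-1}$, and then $x_{s-1}$.

There is thus at most one candidate for the partner. It is the partner exactly when the recovered values are in range and $i$ is an up slot of level $s$ for the recovered string. This depends only on the first $s$ digits. ∎

The next lemma says that crossing an edge uses up only one digit of the label.

**Lemma 3.2.** *Let $1\le s\le r$, and let $u,u'$ be base vertices outside layers $0$ and $2r$ with the same $s$-label. For every $i$, the partners of slot $i$ at $u$ and at $u'$ have the same slot number, and they belong to vertices with the same $(s-1)$-label.*

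*Proof.* The $s$-label determines whether slot $i$ has a level at most $s$. If it does, the label also determines that level and whether the slot is up or down.

Suppose first that the slot has no level at most $s$. At each of $u,u'$, it is then self-paired or has some level $\ell\ge s+1\ge2$. A pairing of level $\ell\ge2$ preserves the slot number and the $(\ell-2)$-label. So in either case the partner has slot number $i$, and the $(s-1)$-label is unchanged.

Suppose next that it is an up slot of level $\ell\le s$. The $s$-label determines $t$, and hence the partner's slot number and the first $s-1$ digits of the partner's $x$-string. After $y_\ell$ is deleted, the first $s-1$ digits of the $y$-string come from $y_1,\dots,y_s$.

For a down slot of level $\ell\le s$, the claim follows from the last two sentences of Lemma 3.1. ∎

Call a slot *heavy* if it lies in a layer below $r$, or if it lies in layer $r$ and its number is at most $\theta$. At every vertex the heavy slots come first. By (3.2), up slots precede $\theta$ and down slots follow it. Hence paired slots are either both heavy or both not heavy.

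**3.2. The weighted graph.** Fix a capacity $b$, and let $\Delta=bd$. Replace slot $i$ by the $b$ ports $(i-1)b+1,\dots,ib$. Pair the ports of paired slots in order. Greedily color the pairs with $2\Delta$ colors so that the pairs at each base vertex have distinct colors.

Erdős and Sachs [8] proved that for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on $D^{O(g)}$ vertices. Taking a bipartite double cover, we obtain a $2\Delta$-regular bipartite graph $F$ of girth at least $2r+2$ on $\Delta^{O(r)}$ vertices. By König's theorem, $F$ has a proper edge coloring with $2\Delta$ colors. Write $c(f)$ for the neighbor of $f$ along color $c$.

Let $h_{\max}=2K(r+1)\Delta$. The vertices of $G$ are the triples $(u,f,h)$, where $u$ is a base vertex, $f\in V(F)$, and $1\le h\le h_{\max}$. A triple inherits the layer and labels of $u$.

Suppose that port $p$ of $u$ is paired with port $p'$ of $u'$ in color $c$. We join
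$$\text{port }p\text{ of }(u,f,h)\qquad\text{to}\qquad\text{port }p'\text{ of }(u',c(f),h+p-p')$$
whenever both triples exist. Ports left without an edge are deleted. The *time* of this edge is $h+p$, which has the same value when computed at the other endpoint.

Let $U$ be the set of edges that come from heavy slots. Choose distinct weights so that the edges of $U$ are the heaviest, and so that weights decrease with time within $U$ and within its complement. Then $U$ is a prefix, and at each vertex the ports are in decreasing order of weight.

Call $(u,f,h)$ *central* if $(r+1)\Delta<h\le h_{\max}-(r+1)\Delta$. All but a $1/K$ fraction of each layer is central.

**Lemma 3.3.** *The graph $G$ is simple and bipartite, has maximum degree at most $\Delta$, and has $\Delta^{O(r)}$ vertices. Any two central vertices of layer $r$ with the same $r$-label have radius-$r$ neighborhoods that are isomorphic, including degrees and port numbers.*

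*Proof.* The degree and size bounds follow from the definitions. Projection to $F$ sends the edges at any vertex to distinct edges. Hence $G$ is simple and bipartite with girth at least $2r+2$, and its radius-$r$ neighborhoods are trees.

The coordinate $h$ changes by less than $\Delta$ along an edge. So every vertex within distance $r$ of a central vertex has all $\Delta$ ports.

Follow the same sequence of at most $r$ ports from the two given vertices. Fewer than $r$ steps from layer $r$ cannot reach layer $0$ or $2r$. By Lemma 3.2 and induction, after $j$ steps the two walks have used the same arrival ports and stand at vertices with the same $(r-j)$-label. This gives the isomorphism. ∎

**3.3. Proof of the lower bound.** We first check that the $r$-label leaves many possibilities for the hidden slot.

**Lemma 3.4.** *Let $x$ be uniformly random. Given $x_1,\dots,x_r$, the hidden slot is uniform over $N_r$ values. Moreover, $\mathbb E[1/N_r]\le1/K$.*

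*Proof.* Since $N_{s-1}$ divides $Q$, the variable $X_s$ is uniform on $\{0,\dots,N_{s-1}-1\}$ given the earlier digits. The first claim follows from $\theta=A_r+X_{r+1}+1$.

By (3.1) and the inequality $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$,
$$\mathbb E\big[N_s^{-1/2}\mid x_1,\dots,x_{s-1}\big]\le\sqrt{4K}\cdot2N_{s-1}^{-1/2}=\sqrt{16K}\,N_{s-1}^{-1/2}.$$
Thus $\mathbb E[1/N_r]\le\mathbb E[N_r^{-1/2}]\le\sqrt{(16K)^r/Q}=1/K$. ∎

We can now bound the ratio.

**Theorem 3.5.** *Let $b,r\ge1$. An $r$-round ordinal algorithm for bipartite graphs with uniform capacity $b$ and maximum degree at most $\kappa b$ has ratio at most $192\,\kappa^{-1/(r+3)}$. Graphs with $(\kappa b)^{O(r)}$ vertices suffice to show this.*

*Proof.* We may assume $\kappa^{1/(r+3)}\ge32$, since otherwise the bound exceeds one. Let $K$ be the largest power of two with $16K\le\kappa^{1/(r+3)}$. Then $K\ge2$ and $d\le\kappa$.

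Run the algorithm on $G$, with identifiers given by a uniformly random permutation. Let $Z$ be the set of vertices in layer $r$. The hidden slots of $Z$ are self-paired, so they give a $b$-regular graph on $Z$. Call its edges *hidden*. They lie in $U$, and hence $\nu(U)\ge b|Z|/2$.

Every other edge of $U$ has an endpoint in a layer below $r$. These layers contain fewer than $|Z|/(K-1)$ vertices. Therefore $M$ contains at most $b|Z|/(K-1)$ such edges.

To count the hidden edges in $M$, fix $x_1,\dots,x_r$, $y$, $f$, and a central value of $h$, and let $x_{r+1}$ vary. The resulting vertices of $Z$ lie on the same side of the bipartition. By Lemma 3.3, they all output any given port $p$ with the same probability $\pi_p$, and $\sum_p\pi_p\le b$.

Their hidden slots are uniformly distributed over $N_r$ different slots. So these vertices output at most $b/N_r$ hidden ports on average. By Lemma 3.4, the average over all central vertices of $Z$ is at most $b/K$. Each noncentral vertex outputs at most $b$ ports. Since each hidden edge has two endpoints in $Z$,
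$$\mathbb E|M\cap U|\le\frac{b|Z|}{K-1}+\frac{b|Z|}2\left(\frac1K+\frac1K\right)\le\frac6K\,\nu(U).$$
The same inequality holds for some fixed assignment of identifiers. Lemma 2.1 and $32K>\kappa^{1/(r+3)}$ complete the proof. ∎

Ratio $\alpha$ therefore requires
$$r\ge\frac{\log\kappa}{\log(192/\alpha)}-3.$$
For fixed $\alpha$ and $b$, we may take $K$ constant. The graph then has $2^{O(r^2)}$ vertices, and padding it with isolated vertices gives the bound $\Omega(\sqrt{\log n})$.

## 4. A lower bound for ratio one half.

We place copies of the instance of Gamlath et al. [10] along a path. To keep half of every prefix, an algorithm would have to favor alternate links of the path. Vertices in the middle cannot tell which links these are.

Fix $b,r,L\ge1$, and put $k=r+2$ and $\Lambda=(L+1)/2$. The graph has *columns* $p=1,\dots,2k$. Column $p$ consists of groups $V(p,1),\dots,V(p,L)$, each with $b$ numbered vertices. Join $V(p,i)$ completely to $V(p+1,j)$ whenever $i+j\le L+1$. The graph is bipartite, has $2kLb$ vertices, and has maximum degree at most $2Lb$.

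Order the edges from heaviest to lightest lexicographically by $i+j$, then $p$, then $i$, and then the numbers of the two endpoints. This order is invariant under shifting the columns.

For $1\le t\le L$, let $U_t$ be the prefix of edges with $i+j\le t+1$. The edges with $i+j=t+1$ and odd $p$ form a $b$-Matching of size $ktb^2$. Consequently,
$$\sum_{t=1}^L\nu(U_t)\ge b^2kL\Lambda.\tag{4.1}$$

**Lemma 4.1.** *Let $M$ be a random $b$-Matching in this graph, and let $b^2\rho_p$ be the expected sum of the $M$-degrees in column $p$. Then*
$$\sum_{t=1}^L\mathbb E|M\cap U_t|\le b^2\Big(k\Lambda^2-\frac12\sum_{p=1}^{2k}(\rho_p-\Lambda)^2\Big).$$

*Proof.* An edge with group indices $i,j$ lies in
$$L+2-i-j=(\Lambda-i+\tfrac12)+(\Lambda-j+\tfrac12)$$
of the prefixes. Let $b^2\rho_{p,i}$ be the expected sum of the $M$-degrees in $V(p,i)$, so that $0\le\rho_{p,i}\le1$. The left side of the lemma equals $b^2\sum_{p,i}(\Lambda-i+\frac12)\rho_{p,i}$.

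A mass $\rho_p$ spread over $[0,\infty)$ with density at most one has first moment at least $\rho_p^2/2$. Using density $\rho_{p,i}$ on $[i-1,i]$ gives $\sum_i(i-\frac12)\rho_{p,i}\ge\rho_p^2/2$. Column $p$ therefore contributes at most
$$b^2\big(\Lambda\rho_p-\rho_p^2/2\big)=\frac{b^2}2\big(\Lambda^2-(\rho_p-\Lambda)^2\big).\qquad∎$$

**Theorem 4.2.** *Let $b,r\ge1$ and $L=\lfloor\kappa/2\rfloor$. An $r$-round ordinal algorithm for bipartite graphs with uniform capacity $b$ and maximum degree at most $\kappa b$ has ratio at most*
$$\frac12\Big(1+\frac1L\Big)\Big(1-\frac1{16(r+2)^2}\Big).$$
*This holds even if each vertex may compare any two weights in its radius-$r$ neighborhood.*

*Proof.* Choose the identifiers and the names of the two sides uniformly at random. Let $b^2f_p$ be the expected number of matched edges between columns $p$ and $p+1$, with $f_0=0$.

Every vertex within distance $r$ of column $k$ or $k+1$ lies in columns $2,\dots,2k-1$. Thus the shift by one column preserves the distribution of everything that a vertex of column $k$ can see. It follows that $f_k=f_{k+1}$.

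Since $\rho_p=f_{p-1}+f_p$, we have $f_p=\rho_p-\rho_{p-1}+\dots\pm\rho_1$. Put $\Sigma=\sum_p|\rho_p-\Lambda|$. Then $f_p$ is within $\Sigma$ of $\Lambda$ for odd $p$, and within $\Sigma$ of zero for even $p$. The equality $f_k=f_{k+1}$ forces $\Sigma\ge\Lambda/2$. By the Cauchy–Schwarz inequality,
$$\sum_p(\rho_p-\Lambda)^2\ge\frac{\Lambda^2}{8k}.$$

Lemma 4.1 now bounds $\sum_t\mathbb E|M\cap U_t|$ by $b^2k\Lambda^2(1-1/(16k^2))$. Divide by (4.1) and apply Lemma 2.1. Its reweighting preserves all comparisons between edges, so it also applies in the stronger model. ∎

The bound is below $1/2$ whenever $L\ge16(r+2)^2$. Hence ratio $1/2$ needs $\Omega(\sqrt\kappa)$ rounds. Taking $L=16(r+2)^2$ uses $32(r+2)^3b$ vertices, which gives the bound $\Omega((n/b)^{1/3})$.

Dropping the negative term in Lemma 4.1 bounds the ratio by $1/2+1/(2L)$ for any number of rounds. For $b=1$, this is the bound of [10].

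## 5. Algorithms that meet the logarithmic bound.

We now return to arbitrary graphs and capacities. We first record some properties of $b$-Suitor, and then use it as a subroutine on random samples of the edges.

**5.1. Synchronous $b$-Suitor.** Let $H\subseteq E$. Each edge $uv$ has two *arcs*, $(u,v)$ and $(v,u)$, and a proposal is an arc. An arc $(u,v)$ of $H$ is *eligible* if it has not been proposed and $v$ holds fewer than $b(v)$ proposals heavier than it. A *sweep* has two steps and takes $O(1)$ rounds.

1. Every vertex $u$ proposes along its heaviest eligible arcs, until it has $b(u)$ outstanding proposals or no eligible arc remains.
2. Every vertex $v$ keeps the $b(v)$ heaviest proposals among those held and those just received, and annuls the rest.

Let $P_j$ and $S_j$ be the sets of outstanding proposals after the first and second steps of sweep $j$. For a set $S$ of arcs and a prefix $U$, write $S\cap U$ for the arcs of $S$ whose edges lie in $U$.

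With $H=E$, progress can be slow. Take a complete graph on $n$ vertices with uniform capacity $b$, where $b+1$ divides $n$. Give it nearly equal weights that decrease in lexicographic order. Every vertex then prefers neighbors with smaller numbers.

In each sweep, the first $b+1$ remaining vertices hold one another's proposals, annul all others, and become ineligible. After $j$ sweeps, the held proposals cover only $j$ cliques of size $b+1$. A constant ratio therefore takes $\Omega(n/b)=\Omega(\kappa)$ sweeps.

The following lemma adapts the analysis of truncation in [9].

**Lemma 5.1.** *The following hold for every $H$.*

*(a) The number of proposals held by a vertex above any given weight never decreases. Every proposal made by $u$ is heavier than every arc out of $u$ that remains eligible.*

*(b) For every prefix $U$, the sets $P_j\cap U$ and $S_j\cap U$ are those produced by the run on $H\cap U$.*

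*(c) For every prefix $U$, we have $|P_k\cap U|\le|S_k\cap U|+2|H\cap U|/k$.*

*Proof.* A held proposal is displaced only by a heavier one. So the set of eligible arcs only shrinks, and each vertex takes its heaviest eligible arcs first. This proves (a).

For (b), use induction on the sweeps. Whether an arc of $U$ is eligible, or is kept, depends only on arcs of $U$. If $u$ has an eligible arc in $U$, then by (a) all its outstanding proposals lie in $U$. It therefore has the same number of vacancies in both runs, and it fills them from $U$ first.

For (c), we may assume by (b) that $H\subseteq U$. After step 1, each vertex has either no vacancy or no eligible arc. Thus sweep $j+1$ makes at most as many new proposals as sweep $j$ annuls. Since $|S_j|$ never decreases, a sweep annuls at most as many proposals as it makes. The number of annulments per sweep is therefore nonincreasing. Each of the $2|H|$ arcs is annulled at most once, so sweep $k$ annuls at most $2|H|/k$ of them. ∎

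After $k$ sweeps, consider any edge $e=uv$ of $G$, whether or not it lies in $H$. Call the arc $(u,v)$ *open* if both of the following hold:

- $P_k$ has fewer than $b(u)$ arcs out of $u$ that are heavier than $e$;
- $S_k$ has fewer than $b(v)$ arcs into $v$ that are heavier than $e$.

The endpoints can test this in $O(1)$ rounds.

**Lemma 5.2.** *Whether an arc of $e$ is open depends only on the edges of $H$ heavier than $e$. If $e\in H$, then every open arc of $e$ belongs to $S_k$.*

*Proof.* The first claim is Lemma 5.1(b). For the second, let $(u,v)$ be open. By Lemma 5.1(a), the vertex $v$ never held $b(v)$ heavier proposals. So the arc was never annulled, and it was eligible until proposed. If it was never proposed, then $u$ ended step 1 of sweep $k$ with $b(u)$ heavier outstanding proposals. This contradicts openness. ∎

**5.2. The sampled $b$-Suitor algorithm.** Algorithm 1 doubles the sampling rate of an edge whenever the edge would have been held had it been sampled. All rates also decay, which keeps the samples sparse.

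Reweighted sampling is due to Clarkson [7], and Assadi [3] applied it to matching in streams. The bound on the total rate of the missed edges follows the idea of the sampling lemma of Karger, Klein, and Tarjan [12].

**Algorithm 1.** Sampled $b$-Suitor. **Input:** Sorted adjacency lists, capacities, $\kappa$, and $0<\epsilon\le1/6$. **Output:** A $b$-Matching $M$.

1. Let $k=\lceil\epsilon^{-2}\rceil$, and let $T$ be the least power of two that is at least $\epsilon^{-1}\log_2(2\kappa)$. Set $q_e=1/\kappa$ for every edge $e$.
2. For each phase $t=1,\dots,T$:
   - Put each edge $e$ into $H^t$ independently with probability $\min\{1,q_e\}$.
   - Run $k$ sweeps on $H^t$, starting with no proposals. Let $P^t$ and $S^t$ be the resulting sets $P_k$ and $S_k$.
   - Call $e$ *missed* if $e\notin H^t$ and one of its arcs is open. Double $q_e$ for every missed edge.
   - Multiply every $q_e$ by $1-\epsilon$.
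3. Round each $S^t$ to a $b$-Matching, and merge the $T$ results into $M$, as described in the proof of Theorem 5.5.

**5.3. Proof of correctness.** We show that the held arcs are nearly as numerous as the edges of an optimal solution, in every prefix. Rounding then loses a factor close to two, since each edge has two arcs.

**Lemma 5.3.** *For every prefix $U$,*
$$\frac1T\sum_{t=1}^T\mathbb E|S^t\cap U|\ge(1-5\epsilon)\,\nu(U).$$

*Proof.* Write $\nu=\nu(U)$ and $s_t=\mathbb E|S^t\cap U|$, and let $s$ be the average of the $s_t$. Let $a_t$ be the expected value of $\sum_{e\in U}q_e$ at the start of phase $t$.

*The samples are small.* Take a maximal $b$-Matching $M_0$ in $U$. Every edge of $U$ belongs to $M_0$ or has a saturated endpoint. A saturated vertex has degree at most $\kappa$ times its $M_0$-degree. Hence $|U|\le2\kappa|M_0|$, and $a_1\le2\nu$.

Condition on the rates at the start of a phase. By Lemma 5.2, the event that $e$ has an open arc is independent of the event that $e$ is sampled. An edge with $q_e\ge1$ is never missed. So in all cases,
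$$q_e\Pr[e\text{ is missed}]\le\Pr[e\in H^t\text{ and }e\text{ has an open arc}]\le\Pr[e\text{ has an arc in }S^t].$$
Summing over $U$ gives $a_{t+1}\le(1-\epsilon)a_t+s_t$. Summing this over $t$ gives $\epsilon\sum_{t\le T}a_t\le2\nu+Ts$. Since $T\ge2$,
$$\frac1T\sum_{t=1}^T\mathbb E|H^t\cap U|\le\frac{\nu+s}\epsilon.\tag{5.1}$$

*Each edge is rarely missed.* A rate is doubled only when it is below one, so $q_e\le2$ throughout. If $e$ is missed $m$ times, then $2^m(1-\epsilon)^T/\kappa\le2$. Hence
$$m\le\log_2(2\kappa)+2\epsilon T\le3\epsilon T.\tag{5.2}$$

*Comparison with an optimum.* Fix a $b$-Matching $O\subseteq U$ with $\nu$ edges, and let $m_t$ of its edges be missed in phase $t$. Let $A$ be the set of vertices $u$ with $b(u)$ outgoing arcs in $P^t\cap U$. By Lemma 5.2, each arc $(u,v)$ of an edge of $O$ that is not missed satisfies one of three conditions:

- $u\in A$;
- $u\notin A$ and $(u,v)\in S^t$;
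- $v$ holds $b(v)$ arcs of $S^t\cap U$.

Arcs of the first kind are at most as numerous as the arcs of $P^t\cap U$ with tail in $A$. Arcs of the second kind are themselves arcs of $P^t\cap U$ with tail outside $A$. There are at most $|S^t\cap U|$ arcs of the third kind. By Lemma 5.1(c),
$$2(\nu-m_t)\le|P^t\cap U|+|S^t\cap U|\le2|S^t\cap U|+\frac{2|H^t\cap U|}k.$$
Average over the phases and use (5.1), (5.2), and $k\ge\epsilon^{-2}$. This gives $(1-3\epsilon)\nu\le s+\epsilon(\nu+s)$, and so $s\ge(1-5\epsilon)\nu$. ∎

For rounding, we cut alternating paths at random. This is a local version of the merging method of Chekuri, Vondrák, and Zenklusen [6].

Suppose that each vertex groups some of its incident edges into disjoint pairs. The *pairing graph* has the edges of $G$ as nodes and these pairs as links. Its maximum degree is at most two.

**Lemma 5.4.** *If the pairing graph is bipartite, then for every integer $\lambda\ge4$ one can select, in $O(\lambda)$ rounds, an independent set of it that contains each node with probability at least $(1-4/\lambda)/2$.*

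*Proof.* Each node draws a uniform real priority and a random bit. Its *leader* is the node of highest priority within distance $\lambda$. Select a node if all its neighbors have the same leader as it does, and its distance to the leader plus the leader's bit is even.

Adjacent nodes with a common leader have distances of opposite parity. So the selected set is independent.

The radius-$\lambda$ balls of two adjacent nodes differ in at most two nodes. If they differ at all, their union has more than $\lambda$ nodes. The two leaders thus differ with probability at most $2/\lambda$. A node has at most two neighbors, and the bits are independent of the priorities, which gives the bound. ∎

Combining the last two lemmas gives the upper bound.

**Theorem 5.5.** *For every graph and all capacities, Algorithm 1 is an ordinal algorithm with ratio at least $1/2-3\epsilon$. It takes $O(\epsilon^{-3}\log\kappa)$ rounds and uses only private randomness.*

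*Proof.* Let $\lambda=\lceil4(1+\log_2T)/\epsilon\rceil$.

*Rounding $S^t$.* Keep every edge that has both arcs in $S^t$. Call the other arcs of $S^t$ *single*. At each vertex, pair incoming with outgoing single arcs until one kind is exhausted.

We claim that the pairing graph has no cycle. A cycle would give a closed directed trail of single arcs. Let $(u,v)$ be its heaviest arc. The vertex $v$ proposed along a lighter edge, so by Lemma 5.1(a) the arc $(v,u)$ is not eligible. It is not held either, so $u$ holds $b(u)$ proposals heavier than $uv$. But $u$ also holds the preceding arc of the trail, which is lighter. This exceeds its capacity and proves the claim.

Now add the edges selected by Lemma 5.4. Suppose a vertex $v$ has $c$ kept edges, $i$ incoming single arcs, and $o$ outgoing single arcs. Its resulting degree is at most $c+\max\{i,o\}\le b(v)$. We obtain a $b$-Matching $M^t$ with
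$$\mathbb E|M^t\cap U|\ge\tfrac12(1-4/\lambda)\,\mathbb E|S^t\cap U|.$$

*Merging.* To merge two $b$-Matchings, keep their common edges. At each vertex, pair the remaining edges of the first with those of the second until one kind is exhausted. The pairing graph is bipartite. Adding the edges selected by Lemma 5.4 gives a $b$-Matching, by the same degree count. Each edge is included with probability at least $1-4/\lambda$ times the average of its two indicators.

Merge $M^1,\dots,M^T$ along a balanced binary tree, performing the merges of each level in parallel. By Lemma 5.3,
$$\mathbb E|M\cap U|\ge\tfrac12(1-4/\lambda)^{1+\log_2T}(1-5\epsilon)\,\nu(U)\ge(\tfrac12-3\epsilon)\,\nu(U).$$
Lemma 2.1 gives the ratio. The number of rounds is $O(Tk+\lambda\log T)=O(\epsilon^{-3}\log\kappa)$. ∎

**5.4. A variant for fewer rounds.** When $r$ is smaller than $\log\kappa$, a fractional form of reweighting shows that the exponent in Theorem 3.5 is asymptotically correct. The update resembles the one in [4], but an edge is now blocked only by heavier edges.

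**Theorem 5.6.** *For $r\ge3$ and $0<\gamma\le1$, there is an $r$-round randomized ordinal algorithm with ratio $\Omega\big(\gamma\,\kappa^{-(1+\gamma)/(r-2)}\big)$ for all graphs and capacities.*

*Proof.* Put $T=r-2$ and $K=2\kappa^{(1+\gamma)/T}$, and start with $z^1_e=1/\kappa$ on every edge. In step $t=1,\dots,T$, an edge is *blocked at $v$* if the heavier edges at its endpoint $v$ have total value at least $b(v)$. Set
$$z_e^{t+1}=\begin{cases}z_e^t/2&\text{if }e\text{ is blocked at an endpoint},\\ \min\{1,Kz_e^t\}&\text{otherwise}.\end{cases}$$
Each step takes one round. The edges at $v$ that are not blocked at $v$ have total value less than $b(v)+1\le2b(v)$. By induction, the total value at $v$ never exceeds $4Kb(v)$.

Call $e$ *settled* in step $t$ if it is blocked or $z_e^{t+1}=1$. If $e$ is settled $g$ times, then $K^{T-g}2^{-g}\le\kappa$. Therefore
$$K^{2g}\ge(2K)^g\ge K^T/\kappa\ge K^{\gamma T/2},$$
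and so $g\ge\gamma T/4$.

Fix a prefix $U$ and a $b$-Matching in it with $\nu(U)$ edges. If one of these edges is blocked at $v$, then the edges of $U$ at $v$ have total value at least $b(v)$. Hence at most $2z^t(U)+z^{t+1}(U)$ of these edges are settled in step $t$. Let $\bar z$ be the average of $z^1,\dots,z^{T+1}$. Summing over $t$ gives $\gamma T\nu(U)/4\le3(T+1)\bar z(U)$, so $\bar z(U)\ge\gamma\,\nu(U)/24$.

In two more rounds, mark each edge independently with probability $\bar z_e/(16K)$. Keep a marked edge if each endpoint $v$ has fewer than $b(v)$ other marked edges. The kept edges form a $b$-Matching. By Markov's inequality, each endpoint rejects with probability at most $1/4$. Thus $e$ is kept with probability at least $\bar z_e/(32K)$, and Lemma 2.1 gives ratio $\gamma/(768K)$. ∎

## 6. Conclusions.

We have determined, in terms of the ratio $\kappa$ of degree to capacity, how many rounds are needed for any constant ratio below $1/2$ when only the sorted adjacency lists are available. Sampling reduces the $\Omega(\kappa)$ rounds of synchronous $b$-Suitor to $O(\log\kappa)$, at the cost of an arbitrarily small constant in the expected ratio. No ordinal algorithm can reduce them further. Keeping the exact guarantee of one half requires polynomially many rounds.

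These bounds concern message passing along the edges of the graph, and they do not bound running time on shared memory. Theorem 3.5 also does not cover algorithms that compare weights of nonadjacent edges, as the vertex orderings in [13, section 3.4.3] do. Whether such comparisons can save the factor $\log\log\kappa$ is open. So is the exact dependence on $\epsilon$, which for large $\kappa$ lies between the $\epsilon^{-1/2}$ implied by Theorem 4.2 and the $\epsilon^{-3}$ of Theorem 5.5. We also have no upper bound matching Theorem 4.2 at ratio exactly $1/2$.
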